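# Almost Commuting Frames Are Dense: The Role of Non-Contraction in Learning Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

A coordinate system can be learned by training vector fields to commute, with success measured by the size of their Lie brackets. We show that this measurement, taken alone, places no constraint on the flows. On a compact subset of an $n$-manifold, any $m<n$ independent vector fields are uniform limits of fields whose brackets tend uniformly to zero. Exact time coherence can be maintained. If $n>m(m+1)/2$, the limiting brackets can be prescribed arbitrarily, and for pairs this holds exactly when $n\ge4$. Almost commuting fields therefore need not be close to commuting ones. We then determine how a bound on contraction changes the picture. For a non-commuting time-coherent system, the smallest bracket attainable within distance $\varepsilon$ by fields of contraction rate at most $L$ lies between $ce^{-C\varepsilon L}$ and $Ce^{-c\varepsilon L}$. The flexibility persists in Hölder norms of exponent below $1/2$ and disappears above $1/2$.

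## 1 Introduction

Vigouroux et al. (2026) propose to learn coordinates on an $m$-dimensional data manifold in $\mathbb R^n$ through ambient vector fields $F_1,\dots,F_m$ and time functions $T_1,\dots,T_m$. Three identities characterize a global chart: the fields commute, each field advances only its own time function, and the flows carry all samples to one reference point. Training enforces such identities only up to an error, so the central question is whether approximate identities give approximate coordinates. Those authors add a fourth requirement, non-contraction, to prevent the flows from reaching the reference point by collapsing the data.

Their theorems assume exact commutativity. Their regularized model and their evaluation use the size of $[F_i,F_j]$, which is the leading term in the discrepancy between the two orders of applying the flows. It is natural to expect that a bracket which is small at every point forces a small discrepancy. The analogous statement for Poisson brackets is a theorem of symplectic topology (Cardin & Viterbo, 2008).

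For vector fields we prove the opposite. Once there is one spare dimension, every frame can be approximated by frames with arbitrarily small brackets. The approximating flows converge to the original ones, so their failure to commute remains. Contraction is what hides it from the bracket:

$$
\boxed{\ \text{Perturbation }\varepsilon\ +\ \text{Contraction rate }L\quad\Longrightarrow\quad\text{Smallest bracket}\ \approx\ e^{-\Theta(\varepsilon L)}.\ }
$$

Our contributions are the following.

- **Prescribed Lie brackets.** We prove a $C^0$-dense h-principle: the brackets of a frame can be driven to any target which, together with the frame, nowhere spans the tangent space. We also show that the spanning condition cannot simply be dropped.
- **An exponential law.** For time-coherent systems of every rank and codimension, we prove upper and lower bounds on the attainable bracket that match up to constants in the exponent. A residual $\delta$ costs a Lipschitz constant of only $O(\varepsilon^{-1}\log(1/\delta))$.
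- **A critical regularity.** The threshold between flexibility and rigidity is the Hölder exponent $1/2$.

## 2 Related work

**Commutativity in representation learning.** Commuting transformations are used for disentanglement by Zhu et al. (2021) and for image editing by Aoshima & Matsubara (2023). Vigouroux et al. (2026) show that a small reconstruction error does not control the bracket. We show that the bracket does not in turn control the flows.

**Rigidity of Poisson brackets.** Cardin & Viterbo (2008) prove that smooth, compactly supported Hamiltonians commute if they are uniform limits of pairs whose Poisson brackets tend uniformly to zero. Entov & Polterovich (2010) prove lower semicontinuity of the bracket norm, and Buhovsky (2010) finds the sharp rate. Oscillations can cancel a bracket in particular examples: see Humilière (2009) for Hamiltonians without compact support, and Zhang (2026) for the contact bracket on the three-torus. These results concern uniform convergence of functions. We know of no earlier density theorem for the Lie bracket of vector fields.

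**Frobenius theorems with little regularity.** Rampazzo & Sussmann (2007) treat Lipschitz fields. Rigoni et al. (2020), Colombo & Tione (2022) and Bianchini & Talamini (2026) study rougher fields, for which an almost everywhere vanishing bracket need not give commuting flows. Our fields are smooth and our bounds hold pointwise. The closest positive result is due to Luzzatto et al. (2019): a limit of plane fields is integrable if their curvatures, multiplied by an exponential of a derivative bound, tend to zero. Theorem 3.5 shows that no subexponential function of that bound would suffice.

**Origins of the techniques.** One of our two perturbations is a corrugation in the tradition of Nash (1954) and Gromov (1986). The other inserts flat walls and inflates them. It draws on the general-position arguments of Thurston (1974), on Denjoy's blow-up of leaves, and on the locally constant approximations of Entov & Polterovich (2010). The obstruction in dimension three is the holonomy comparison familiar from Eliashberg & Thurston (1998).

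## 3 Method

### 3.1 Formulation

Throughout, $m\ge2$, vector fields are smooth unless stated otherwise, and $N$ is a Riemannian $n$-manifold without boundary.

**Definition 3.1 (Frames and time coherence).** An *$m$-frame* is a family $F=(F_1,\dots,F_m)$ of pointwise independent vector fields. We write $\Phi_i^t$ for the flow of $F_i$ and set
$$B_{ij}(F)=[F_i,F_j].$$
For a family of vectors, $|\cdot|$ is the largest of their norms, and $\|\cdot\|$ is its supremum over the domain. The frame is *time coherent* with a smooth map $T:N\to\mathbb R^m$ if $dT_j(F_i)=-\delta_{ij}$.

**Definition 3.2 (Contraction rate).** A family on $\mathbb R^n$ has *contraction rate at most $L\ge 0$* if
$$JF_i+JF_i^\top\succeq-2L\,I_n\qquad\text{for all }i.$$

Euclidean non-contraction is the case $L=0$. The conformal condition of Vigouroux et al. (2026), with their bound $|\langle\nabla\sigma_i,F_i\rangle|\le K$, gives $L=K/2$. Every $L$-Lipschitz family has contraction rate at most $L$.

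**Definition 3.3 (Standard systems).** Write $p=(y,z)\in\mathbb R^m\times\mathbb R^q$, with $q=n-m\ge1$. A *standard system* is a frame
$$F_i=\partial_{y_i}+\sum_{b=1}^q a_i^b(y,z)\,\partial_{z^b}$$
whose coefficients are smooth and bounded, with bounded first derivatives.

Standard systems are time coherent with $T=-y$. Locally, every time-coherent frame with $m<n$ has this form in suitable coordinates.

### 3.2 Theoretical Results

**Theorem 3.1 (Prescribed brackets).** *Let $F$ be an $m$-frame on $N$ and let $Z_{ij}=-Z_{ji}$ be continuous vector fields. Assume that*
$$\operatorname{span}\{F_i(p),\,Z_{ij}(p)\}\ne T_pN\qquad\text{for every }p\in N.$$
*Then for every compact $K\subset N$ and every $\varepsilon>0$ there is an $m$-frame $F'$, equal to $F$ outside a compact set, such that*
$$|F'-F|<\varepsilon\ \text{ on }N,\qquad |B(F')-Z|<\varepsilon\ \text{ on }K.$$
*If $F$ is time coherent with $T$ and $dT(Z_{ij})=0$, then $F'$ can be chosen time coherent with $T$.*

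No assumption is made on the brackets of $F$ itself.

**Corollary 3.2 (Density).** *Let $m<n$. With uniform convergence on compact sets, the following hold.*

1. *Every $m$-frame is a limit of frames whose brackets tend to zero.*
2. *For any constants $\gamma_{ij}^l=-\gamma_{ji}^l$, such as the structure constants of a Lie algebra, every $m$-frame is a limit of frames $F^k$ with $[F_i^k,F_j^k]-\sum_l\gamma_{ij}^lF_l^k\to0$.*
3. *If $n>m(m+1)/2$, then for every $m$-frame $F$ and every continuous antisymmetric family $Z$ there are frames $F^k\to F$ with $B(F^k)\to Z$.*
4. *On a closed manifold, every field of $m$-planes is a limit of plane fields whose Frobenius tensors $(u,v)\mapsto[u,v]^\perp$ tend to zero.*

For instance, $S^3$ carries no commuting $2$-frame (Lima, 1965). Nevertheless, it carries nearly orthonormal $2$-frames with arbitrarily small bracket.

**Proposition 3.3 (Obstructions).** *Let $F$ be an $m$-frame on $\mathbb R^n$, and suppose that $F^k\to F$ and $B(F^k)\to Z$ locally uniformly.*

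1. *If $m=n$, then $Z=B(F)$.*
2. *If the divergences $\operatorname{div}F_i^k$ have a common lower bound, then $Z=B(F)$.*
3. *If $n=3$ and $F=(\partial_{y_1},\ \partial_{y_2}+y_1\partial_z)$, then $Z_{12}$ is not the field $-\partial_z$.*

Thus almost commuting frames are dense exactly when $m<n$, and the bracket of a pair is always freely prescribable exactly when $n\ge4$. By part 2, any sequence that changes the bracket in the limit must contract volume at unbounded rates.

**Stability under bounded contraction.** The next statement is the classical variation-of-constants estimate with a one-sided hypothesis; compare Luzzatto et al. (2019). Write $S_i^t=\Phi_i^{-t}$ for the flows leading away from the reference point.

**Proposition 3.4 (Repair).** *Let $F$ be a family of complete fields on $\mathbb R^n$ with contraction rate at most $L$ and $\|B(F)\|\le\delta$. Then for $s,t\ge0$,*
$$\|S_i^t\circ S_j^s-S_j^s\circ S_i^t\|\le\delta\,st\,e^{L(s+t)}.\tag{1}$$
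*Suppose also that $F$ is time coherent with $T$, and let $\phi(x)=\Phi_m^{T_m(x)}\circ\dots\circ\Phi_1^{T_1(x)}(x)$. Then there is a commuting frame $G$, time coherent with $T$ and with the same map $\phi$, such that*
$$|G-F|\le\delta\,|T|_1\,e^{L|T|_1}\qquad\text{wherever all }T_i\ge0.$$
*The frame $G$ is tangent to every $m$-dimensional submanifold on which $\phi$ is constant.*

For $L=0$ these bounds are linear in $\delta$ and independent of $n$. Our second theorem shows that, for large $L$, the exponential loss occurs near every non-commuting standard system.

**Theorem 3.5 (Exponential law).** *Let $F$ be a standard system with $B(F)\not\equiv0$. There are $\varepsilon_0,c,C>0$, depending only on $F$, such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

1. *For every $L\ge\operatorname{Lip}(F)$ there is a standard system $F'$ with*
$$\|F'-F\|\le\varepsilon,\qquad \operatorname{Lip}(F')\le L,\qquad\|B(F')\|\le Ce^{-c\varepsilon L}.$$
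2. *Every family $F'$ with $\|F'-F\|\le\varepsilon$ and contraction rate at most $L$ satisfies*
$$\|B(F')\|\ge c\,e^{-C\varepsilon L}.$$
3. *There are $i,j$ and $t\in(0,1]$ such that the flows of every family within distance $\varepsilon_0$ of $F$ satisfy $\|S_i^t\circ S_j^t-S_j^t\circ S_i^t\|\ge c$.*

Taking $\varepsilon=\varepsilon_0/2$ gives $L$-Lipschitz, exactly time-coherent frames whose brackets are exponentially small in $L$. By part 3, they stay at distance at least $\varepsilon_0/2$ from every commuting family.

**Corollary 3.6 (Critical Hölder exponent).** *Let $F$ be a standard system. For $0<\beta<1/2$ there are standard systems $F^k$ with $\|F^k-F\|_{C^{0,\beta}}\to0$ and $\|B(F^k)\|\to0$. For $1/2<\beta\le1$ such a sequence exists only if $B(F)=0$.*

**Geometric interpretation.** On a cube of side $r$, an $O(r)$ perturbation makes the fields tangent to a stack of thin parallel walls. Slopes in neighboring cubes differ by $O(r)$, so their walls drift apart by only $O(r^2)$. With a spacing that is a large multiple of $r^2$, the stacks can be interleaved without crossing.

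The component of the bracket transverse to a wall vanishes inside it. A diffeomorphism close to the identity then inflates the walls and compresses everything between them. This barely changes the fields, but it multiplies the transverse component of the bracket by the compression factor. In Theorem 3.1 the other components are set beforehand by a corrugation whose only large error lies in the compressed direction.

The constructions are in Appendix B, and the results above are proved in Appendix C.

## 4 Theoretical Example

Take the flat data manifold $M=[-1,0]^2\times\{0\}\subset\mathbb R^3$, with $T=-y$ and
$$F_1=\partial_{y_1},\qquad F_2=\partial_{y_2}+R\sin(y_1)\,\partial_z,\qquad R>0.$$
The first flow carries a point of $M$ to the edge $y_1=0$, and the second carries it along that edge to the origin. So $\phi\equiv0$ on $M$. Of the three structural identities, only commutativity detects that $F_2$ is not tangent to $M$.

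Theorem 3.5 gives frames $F'$ within distance $\varepsilon$ of $F$ for which:

- time coherence is exact;
- the bracket is at most $\varepsilon$ on all of $\mathbb R^3$;
- the common-reference error is $O(\varepsilon)$ on $M$, by Gronwall's inequality for $F$.

Yet the normal component of $F_2'$ along $M$ is $R\sin y_1+O(\varepsilon)$. All three residuals tend to zero uniformly while the tangent error does not, so additional samples of these residuals cannot reveal the defect. A fixed bound on the contraction rate excludes this sequence.

## 5 Limitations and Future Work

Theorem 3.1 assumes independent fields, which is automatic under time coherence. We do not treat families that become dependent somewhere. We also do not classify the attainable targets that span the tangent space together with the frame.

The exponential law is proved for standard systems, and its two constants $c$ and $C$ are not matched. The endpoint $\beta=1/2$ is left open. Finally, our results describe what a residual can certify. They do not show that a particular optimizer produces these fields, and they do not affect architectures that commute by construction.

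## 6 Conclusion

In positive codimension, uniformly small Lie brackets are compatible with any frame, up to a uniformly small error. The bracket becomes evidence of commutativity once contraction is controlled, and the strength of that evidence decays exponentially with the permitted rate. This gives non-contraction a second role in property-driven learning, beyond preventing collapse.

## A Appendix – Background

In coordinates, $[X,Y]=(JY)X-(JX)Y$. Diffeomorphisms preserve brackets: $\Psi_*[X,Y]=[\Psi_*X,\Psi_*Y]$. For the backward flow $S_i^t$ one has $\frac{d}{dt}(S_i^t)_*F_j=(S_i^t)_*B_{ij}$. Integrating gives
$$DS_i^t(x)F_j(x)-F_j(S_i^tx)=\int_0^tDS_i^{t-u}(S_i^ux)\,B_{ij}(S_i^ux)\,du.\tag{2}$$
If the contraction rate is at most $L$, a solution of $\dot v=-JF_i\,v$ satisfies $\frac d{dt}|v|^2\le2L|v|^2$. Hence
$$\|DS_i^t\|\le e^{Lt}\qquad(t\ge0).\tag{3}$$

## B Appendix – Lemmata

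### B.1 Interleaved walls

Write $p=(y,z)\in\mathbb R^d\times\mathbb R^q=\mathbb R^n$. Let $a=(a_l^b)$ be smooth and bounded, with bounded first derivatives. Set
$$E_l=\partial_{y_l}+\sum_ba_l^b\partial_{z^b},\qquad\kappa^b_{ll'}=E_la_{l'}^b-E_{l'}a_l^b,$$
so that $[E_l,E_{l'}]=\sum_b\kappa_{ll'}^b\partial_{z^b}$. Implied constants may depend on $n$ and $a$, but never on the parameters $r,\Lambda,\mu$ below.

Fix $0<r\le1$. For $\nu\in r\mathbb Z^n$ let $Q_\nu(j)=\nu+[-jr,jr]^n$. Put $w=1/(60\cdot29^n)$ and $h=C_1r^2$, and define
$$\theta_\nu^b=\frac{z^b-a^b(\nu)\cdot y}{h}-o_\nu^b,\qquad W_\nu^b(j)=\{p\in Q_\nu(j):\operatorname{dist}(\theta_\nu^b(p),\mathbb Z)\le jw\}.$$

**Lemma B.1 (Disjoint walls).** *There are a constant $C_1$, independent of $r$, and offsets $o_\nu^b$ such that for each $b$ the sets $W_\nu^b(7)$ are pairwise disjoint.*

*Proof.* Fix $b$. Each cube $Q_\nu(7)$ meets fewer than $29^n$ others. If $Q_\nu(7)$ meets $Q_{\nu'}(7)$, the affine function $\theta_\nu^b-\theta_{\nu'}^b$ has gradient $O(r)/h$. Its range on the intersection is therefore an interval of length at most $C_0/C_1$, where $C_0\ge1$ depends only on $n$ and $a$. The two walls are disjoint if this interval stays at distance more than $14w$ from $\mathbb Z$.

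Enumerate the lattice and choose the offsets in order. Each earlier neighbor excludes a subset of $\mathbb R/\mathbb Z$ of measure at most $28w+C_0/C_1$. With $C_1=2\cdot29^nC_0$, the total excluded measure is at most $28/60+1/2<1$. ∎

Choose $\zeta_\nu^b$ with values in $[0,1]$, equal to $1$ on $W_\nu^b(2)$ and supported in $W_\nu^b(3)$. We take it to be a fixed cutoff in $(p-\nu)/r$ times a fixed periodic cutoff in $\theta_\nu^b$. Define the flattened coefficients
$$\tilde a^b=a^b+\sum_\nu\zeta_\nu^b\,\big(a^b(\nu)-a^b\big),$$
and let $\tilde E_l$ and $\tilde\kappa$ be the associated fields and curvature.

We have $\tilde a-a=O(r)$. On $Q_\nu(7)$,
$$h\,\tilde E_l\theta_\nu^b=\tilde a_l^b-a_l^b(\nu)=O(r).\tag{4}$$
Thus $\tilde E_l\zeta_\nu^b=O(1/r)$, while $\partial_z\zeta_\nu^b=O(1/r^2)$. It follows that
$$\tilde E_l\tilde a=O(1),\qquad\tilde\kappa=O(1),\qquad\partial_z\tilde a=O(1/r).\tag{5}$$

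Fix a smooth $1$-periodic function $\sigma$ with $\sigma'\ge-1$ everywhere and $\sigma'(s)=-1$ when $\operatorname{dist}(s,\mathbb Z)\ge w$. For every $p\in Q_\nu(3/2)$ and every $b$,
$$\sigma'(\theta_\nu^b(p))=-1\qquad\text{or}\qquad\tilde a^b\equiv a^b(\nu)\text{ near }p.\tag{6}$$
In the second case $\tilde\kappa^b(p)=0$.

**Lemma B.2 (Partition of unity).** *For every $\Lambda\ge1$ there is a smooth partition of unity $(\rho_\nu)$, with $\rho_\nu$ supported in $Q_\nu(1)$, such that*
$$\nabla\rho_\nu=O(1/r),\qquad\nabla^2\rho_\nu=O(\Lambda/r^2),\qquad|\nabla\rho_\nu|\le O(\Lambda/r)\,(\rho_\nu+e^{-\Lambda}).$$

*Proof.* Fix a smooth $g:\mathbb R^n\to[-1,1]$ that equals $1$ on $[-\frac12,\frac12]^n$ and $-1$ outside a compact subset of $(-1,1)^n$. Put
$$\varphi=\Lambda^{-1}\big[\log(1+e^{\Lambda g})-\log(1+e^{-\Lambda})\big].$$
Then $0\le\varphi\le1$, $\varphi=1$ on $[-\frac12,\frac12]^n$, $\nabla\varphi=O(1)$ and $\nabla^2\varphi=O(\Lambda)$. The inequality $x/(1+x)\le\log(1+x)$ gives $|\nabla\varphi|\le(\Lambda\varphi+e^{-\Lambda})|\nabla g|$. Divide the functions $\varphi((p-\nu)/r)$ by their sum, which lies in $[1,2^n]$. ∎

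### B.2 Removing one component of the bracket

For the rest of Appendix B, take $d=n-1$ and $q=1$. Let $U\subset\mathbb R^{d}\times\mathbb R$ be open, let $\pi$ denote the $y$-component of a vector, and write $f_i=\pi F_i$. For a form $\alpha=dz-a\cdot dy$, put $\Pi_\alpha v=(\pi v,\ a\cdot\pi v)$. This is the projection onto $\ker\alpha$ along $\partial_z$.

**Lemma B.3 (Compression).** *Suppose that a smooth form $\alpha=dz-a\cdot dy$ annihilates all $F_i$ on $U$. For every compact $K\subset U$ and $\varepsilon>0$ there is $F'$, equal to $F$ outside a compact subset of $U$, with $|F'-F|<\varepsilon$ and*
$$|B_{ij}(F')-\Pi_\alpha B_{ij}(F)|\le\varepsilon+2\,|\alpha(B_{ij}(F))|\,\mathbf 1_{U\setminus K}\qquad\text{on }U.$$
*Every constant component of $f_i$ is unchanged.*

*Proof.* **Step 1: the diffeomorphism.** Choose $\chi\in C_c^\infty(U;[0,1])$ equal to $1$ on $K$, and a compact neighborhood $U_0\subset U$ of its support. Extend $a$ from a neighborhood of $U_0$ to a compactly supported function on $\mathbb R^n$. Perform the construction of B.1 with $\Lambda=1$, keeping only those $\nu$ for which $Q_\nu(1)$ meets $\operatorname{supp}\chi$. For small $r$, all the retained cubes $Q_\nu(7)$ lie in the interior of $U_0$. Constants may now also depend on $F$ and $\chi$.

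Fix a smooth $1$-periodic $\tau$ with $|\tau'|\le1$, such that $\tau'(s)=-1$ when $\operatorname{dist}(s,\mathbb Z)\le3w$ and $\tau(s)=0$ when $\operatorname{dist}(s,\mathbb Z)\ge7w$. Let $\eta_\nu$ be a fixed $[0,1]$-valued cutoff in $(p-\nu)/r$, equal to $1$ on $Q_\nu(3)$ and supported in $Q_\nu(7)$. For $0<\mu<1$ set
$$\psi=z+(1-\mu)h\sum_\nu\big[\chi\rho_\nu\,\sigma(\theta_\nu)+(1-\chi)\eta_\nu\,\tau(\theta_\nu)\big].$$
Then $\psi-z=O(r^2)$, and (4) gives $\tilde E_l\psi=a_l+O(r)$. Moreover,
$$\partial_z\psi=1+(1-\mu)\big[\chi A_1+(1-\chi)A_2\big]+O(r),$$
where $A_1=\sum_\nu\rho_\nu\sigma'(\theta_\nu)\ge-1$ and $A_2=\sum_\nu\eta_\nu\tau'(\theta_\nu)$. By Lemma B.1, $|A_2|\le1$.

Hence $\partial_z\psi\ge\mu-O(r)>0$ when $r$ is small compared with $\mu$. The map $\Psi=(y,\psi)$ is then a diffeomorphism, equal to the identity outside $U_0$.

**Step 2: the new brackets.** We have $F_i=\sum_lf_i^lE_l$. Set $\tilde F_i=\sum_lf_i^l\tilde E_l$ and $F_i'=\Psi_*\tilde F_i$ on $U_0$, and $F'=F$ elsewhere. Then
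$$[\tilde F_i,\tilde F_j]=\sum_l(\tilde F_if_j^l-\tilde F_jf_i^l)\,\tilde E_l+\tilde\kappa(f_i,f_j)\,\partial_z .$$
The same formula without tildes shows that $\alpha(B_{ij}(F))=\kappa(f_i,f_j)$. Since $\tilde F-F=O(r)$ and $D\Psi\,\tilde E_l=E_l+O(r)$, we obtain $F'\circ\Psi=F+O(r)$ and
$$B_{ij}(F')\circ\Psi=\Pi_\alpha B_{ij}(F)+(\partial_z\psi)\,\tilde\kappa(f_i,f_j)\,\partial_z+O(r).$$

Consider a point where $\tilde\kappa\ne0$. There $\chi A_1=-\chi$, by (6). There are two cases.

- The point lies in some $W_\nu(3)$. Then $A_2=-1$, so $\partial_z\psi=\mu+O(r)$, while $\tilde\kappa=O(1)$.
- It lies in no $W_\nu(3)$. Then $\tilde\kappa=\kappa$ and $\partial_z\psi\le\mu+2(1-\chi)+O(r)$.

At every point of $U_0$, therefore,
$$|B_{ij}(F')\circ\Psi-\Pi_\alpha B_{ij}(F)|\le2(1-\chi)\,|\alpha(B_{ij}(F))|+O(\mu+r).$$
The functions $F$, $\Pi_\alpha B_{ij}(F)$ and $(1-\chi)|\alpha(B_{ij}(F))|$ are fixed and uniformly continuous on $U_0$, and $\Psi$ moves points by $O(r^2)$. Choose $\mu$ and then $r$ sufficiently small. The last assertion follows from $f_i'=f_i\circ\Psi^{-1}$. ∎

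### B.3 Prescribing the other components

**Lemma B.4 (Corrugation).** *Suppose that $f_1,\dots,f_m$ are pointwise independent, and let $Y_{ij}=-Y_{ji}\in C_c^\infty(U;\mathbb R^d)$. For every $\varepsilon>0$ there is $F'$, equal to $F$ outside a compact subset of $U$, with*
$$|F'-F|<\varepsilon,\qquad|\pi B(F')-\pi B(F)-Y|<\varepsilon.$$
*If one component of all the $Y_{ij}$ vanishes identically, that component of each $f_i$ is unchanged.*

*Proof.* **Step 1: an elementary target.** Let $\theta=z+\ell\cdot y$ with $\ell$ constant, and put $u_i=F_i\theta$. Suppose that
$$Y_{ij}=(u_ie_j-u_je_i)\,V,$$
with constants $e_1,\dots,e_m$ and $V\in C_c^\infty(U;\mathbb R^d)$. The field $\hat V=(V,-\ell\cdot V)$ satisfies $\hat V\theta=0$. Choose $\chi\in C_c^\infty(U)$ equal to $1$ on $\operatorname{supp}V$. For small $t>0$, put $s=\theta/t^2$ and
$$F_i'=F_i+t\,e_i\chi\sin s\ \partial_z+\big(\tfrac12t^2e_i\sin2s+2t\,u_i\cos s\big)\hat V .$$
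Then $F'-F=O(t)$. On $\operatorname{supp}V$ we have $u_i':=F_i'\theta=u_i+te_i\sin s$. Differentiating $f_j'=\pi F_j'$ gives
$$
\begin{aligned}
F_i'f_j'&=F_if_j+u_i'\Big(e_j\cos2s-\frac2t\,u_j\sin s\Big)V+O(t)\\
&=F_if_j+u_i'\Big(e_j-\frac2t\,u_j'\sin s\Big)V+O(t).
\end{aligned}
$$
The term with the factor $1/t$ is symmetric in $i$ and $j$, so it cancels in the bracket. Also $u_i'e_j-u_j'e_i=u_ie_j-u_je_i$. Thus $\pi B(F')=\pi B(F)+Y+O(t)$.

**Step 2: decomposition.** By independence there are smooth $g_l^k$ with $\sum_lf_i^lg_l^k=\delta_{ik}$. Put $V_{lk'}=\frac12\sum_kg_l^kY_{kk'}$. Then
$$Y_{ij}=\sum_{l,k'}\big(f_i^l\,\delta_{jk'}-f_j^l\,\delta_{ik'}\big)V_{lk'},\qquad f_i^l=F_i(z+y_l)-F_i(z).$$
So $Y$ is a sum of $2dm$ elementary targets. Apply Step 1 to them successively, keeping each triple $(\theta,e,V)$ fixed and using the current fields. The current values of $u_i$ differ from the original ones by a constant times the accumulated uniform perturbation. Choosing each $t$ small enough in turn makes the total error less than $\varepsilon$. Finally, each $f_i'-f_i$ is a linear combination of the $Y_{kk'}$, which proves the last assertion. ∎

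### B.4 The local step

**Lemma B.5 (Enlarging the good set).** *Let $F$ be an $m$-frame on $U$ and let $Z$ be a smooth antisymmetric family, both annihilated by a smooth form $\alpha=dz-a\cdot dy$. Suppose that $F^k\to F$ locally uniformly and that $B(F^k)\to Z$ uniformly on a set $A\subset U$. Let $K\subset U$ be compact. For large $k$ there are $G^k$, equal to $F^k$ outside a fixed compact subset of $U$, such that*
$$\|G^k-F^k\|\to0,\qquad B(G^k)\to Z\ \text{ uniformly on }A\cup K.$$
*A $y$-component that is constant for every $F_i^k$ and zero for every $Z_{ij}$ is unchanged.*

*Proof.* Replace $U$ by a relatively compact open neighborhood of $K$. Then $F$, $Z$ and $a$ are bounded. Since $\pi$ is injective on $\ker\alpha$, the $f_i$ are uniformly independent.

Let $H$ be a family uniformly close to $F$. Denote its $d\times m$ matrix of $y$-components by $P$ and its vector of $z$-components by $v$. Then $H$ is annihilated by $\alpha_H=dz-a_H\cdot dy$, where
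$$a_H=a+P(P^\top P)^{-1}(v-P^\top a).$$
As $H\to F$ uniformly, $a_H\to a$ uniformly.

Choose $\chi\in C_c^\infty(U;[0,1])$ equal to $1$ on $K$. Apply Lemma B.4 to $F^k$ with $Y=\chi\,\pi(Z-B(F^k))$ and tolerance $1/k$. The result $H^k$ equals $F^k$ outside a compact set $K_k\supset K$, and $\pi B(H^k)\to\pi Z$ uniformly on $A\cup K$. Hence
$$\Pi_{\alpha_{H^k}}B(H^k)\to\Pi_\alpha Z=Z\qquad\text{uniformly on }A\cup K.$$

Now apply Lemma B.3 to $H^k$, $\alpha_{H^k}$ and $K_k$, with tolerance $1/k$, and call the result $G^k$. The extra error in that lemma vanishes on $K_k$. On $A\setminus K_k$ it equals $2|\alpha_{H^k}(B_{ij}(F^k))|$, which tends uniformly to $2|\alpha(Z_{ij})|=0$.

A component as in the last assertion vanishes for $B(F^k)$, and hence for $Y$. Both lemmas therefore preserve it. ∎

## C Appendix – Proofs of Theorems and Propositions

### C.1 Proof of Theorem 3.1

Replace $N$ by a relatively compact open neighborhood of $K$.

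**Step 1: smooth local annihilators.** Write $TN=D\oplus P$, where $D=\operatorname{span}F$ and $P$ is a smooth complement. In the time-coherent case take $P=\ker dT$. Approximate the $D$-component of $Z$ by a smooth one, keeping it zero if it is zero.

The $P$-component of $Z$ is a bundle map $R:\Lambda^2\mathbb R^m\to P$ which is nowhere surjective. Given $\eta>0$, choose a smooth $R_1$ with $\|R_1-R\|<\eta$ in operator norm. At every point, $R_1R_1^*$ has an eigenvalue below $\eta^2$. Let $\varphi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,2\eta^2]$ and to $1$ on $[4\eta^2,\infty)$. Then $R_2=\varphi(R_1R_1^*)R_1$ is smooth and within $2\eta$ of $R_1$.

Given a point, choose a number in $(\eta^2,2\eta^2)$ which is not an eigenvalue of $R_1R_1^*$ there. Nearby, the eigenspaces below that number form a smooth nonzero subbundle of $P$, orthogonal to the range of $R_2$.

After an arbitrarily small change, we may therefore assume that $Z$ is smooth and that, near every point, a smooth nowhere vanishing form $\alpha$ annihilates both $F$ and $Z$.

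**Step 2: induction over charts.** Choose local coordinates $(y,z)\in\mathbb R^{n-1}\times\mathbb R$ with $\alpha(\partial_z)\ne0$, and rescale so that $\alpha=dz-a\cdot dy$. In the time-coherent case, take $T_1,\dots,T_m$ among the $y$-coordinates. This is possible because $T$ is a submersion and $\alpha$ does not vanish on $\ker dT$.

Cover $K$ by finitely many compact sets $K_1,\dots,K_J$, each contained in such a chart $U_j$. Start with the constant sequence $F^k=F$. At step $j$, apply Lemma B.5 in $U_j$ to $K_j$ and $A=(K_1\cup\dots\cup K_{j-1})\cap U_j$.

After $J$ steps, $F^k\to F$ uniformly and $B(F^k)\to Z$ uniformly on $K$. All changes lie in a fixed compact set, so $F^k$ is a frame for large $k$. Time coherence is preserved by the last assertion of Lemma B.5. ∎

### C.2 Proof of Corollary 3.2

For parts 1 and 2, take $Z_{ij}=\sum_l\gamma_{ij}^lF_l$. For part 3, the vectors $F_i$ and $Z_{ij}$ span at most $m(m+1)/2$ dimensions.

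For part 4, we may assume that the plane field $D$ is smooth. Cover the manifold by finitely many compact sets, each in a relatively compact chart where $D$ has a frame $F$ of the form in Definition 3.3. This frame is annihilated by $dz^q-\sum_ia_i^q\,dy_i$. If $D^k\to D$ uniformly, then for large $k$ the field $D^k$ has a unique frame $F^k$ of the same form. Its brackets have only $z$-components, so $|B(F^k)|$ is comparable to the norm of the Frobenius tensor of $D^k$, uniformly in $k$. Repeat Step 2 above with $Z=0$, using $z^q$ as the distinguished coordinate. ∎

### C.3 Proof of Proposition 3.3

**Part 1.** On a compact set, the dual coframes $\omega^k$ converge uniformly to the coframe $\omega$ of $F$. The identity
$$d\omega^k(F_i^k,F_j^k)=-\omega^k(B_{ij}(F^k))$$
shows that $d\omega^k$ converges uniformly. Its distributional limit is $d\omega$. Hence $\omega(Z_{ij})=\omega(B_{ij}(F))$.

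**Part 2.** Use the identity
$$[X,Y]=\sum_l\partial_l(X^lY-Y^lX)-(\operatorname{div}X)\,Y+(\operatorname{div}Y)\,X.$$
The divergences converge as distributions and are bounded below, so they converge weakly as locally finite measures. Their products with locally uniformly convergent fields also converge. Thus $B(F^k)\to B(F)$ as distributions.

**Part 3.** Suppose that $Z_{12}=-\partial_z$. On $[-2,2]^3$ and for large $k$, the plane field spanned by $F^k$ has a frame $E_l^k=\partial_{y_l}+a_l^k\partial_z$ converging to $F$. We have $[E_1^k,E_2^k]=\kappa^k\partial_z$, where
$$\kappa^k=\frac{(dz-a^k\cdot dy)(B_{12}(F^k))}{\det(\pi F_1^k,\pi F_2^k)}\to-1.$$
Follow $E_2^k$ from the origin for time $u\in[0,1]$, and then $E_1^k$ backward for unit time. This gives a curve $(-1,u,z^k(u))$. Convergence of the flows gives $z^k\to0$ uniformly.

The flow of $E_1^k$ maps $\partial_z$ to a positive multiple of itself. So (2) and $\kappa^k<0$ imply $\dot z^k\le a_2^k=-1+o(1)$ along this curve. This contradicts $z^k\to0$. ∎

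### C.4 Proof of Proposition 3.4

By (2) and (3),
$$|DS_i^t\,F_j-F_j\circ S_i^t|\le\delta te^{Lt}\qquad(t\ge0).\tag{7}$$
The curve $u\mapsto S_j^{s-u}S_i^tS_j^ux$, for $0\le u\le s$, therefore has speed at most $e^{Ls}\,\delta te^{Lt}$. This proves (1).

Under time coherence, the map
$$H(t,x_0)=S_1^{t_1}\circ\dots\circ S_m^{t_m}(x_0)$$
is a diffeomorphism from $\mathbb R^m\times T^{-1}(0)$ onto $\mathbb R^n$, with inverse $(T,\phi)$. The fields $G_j=H_*(-\partial_{t_j})$ commute, are time coherent with $T$, and have the same map $\phi$. Their span is the tangent space to the level sets of $\phi$, which gives the tangency statement.

Finally, $G_j$ is obtained by transporting $F_j$ through $S_{j-1}^{t_{j-1}},\dots,S_1^{t_1}$. When all $t_i\ge0$, successive applications of (7) and (3) give
$$|G_j-F_j|\le\delta\sum_{i<j}t_i\,e^{L(t_1+\dots+t_i)}\le\delta|t|_1e^{L|t|_1}.\qquad∎$$

### C.5 Proof of Theorem 3.5

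**Step 1: compressing all transverse directions at once.** Use B.1 with $d=m$ and $E=F$. Fix $\Lambda\ge1$, put $\mu=e^{-\Lambda}$, and take $\rho_\nu$ from Lemma B.2. Define $s_\nu:\mathbb R^n\to\mathbb R^q$ by
$$s_\nu^b=(1-\mu)\,h\,\sigma(\theta_\nu^b)=O(r^2).$$
Define $\psi(p)\in\mathbb R^q$ implicitly by
$$\psi=z+\sum_\nu\rho_\nu(y,\psi)\,s_\nu(p).\tag{8}$$
The partition of unity is evaluated at the image point. This prevents its derivatives from producing an $O(r)$ error in the bracket.

The right side of (8) is $O(r)$-Lipschitz in $\psi$. For $r\le r_0$, with $r_0$ independent of $\Lambda$, there is a unique solution, and it is smooth. Put $\Psi=(y,\psi)$. Since $\Psi(p)-p=O(r^2)$, only boundedly many $\nu$ contribute at $p$, and each has $p\in Q_\nu(3/2)$. All sums below run over these indices.

Set
$$A=\sum_\nu s_\nu\otimes(\nabla_z\rho_\nu)(\Psi),\qquad\xi_\nu^b=(1-\mu)\big(1+\sigma'(\theta_\nu^b)\big),\qquad\lambda^b=\mu+\sum_\nu\rho_\nu(\Psi)\,\xi_\nu^b.$$
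Here $A=O(r)$ and $0\le\xi_\nu^b=O(1)$. We take $r_0$ small enough that $\|A\|\le1/2$. Differentiating (8) gives
$$(I-A)\,\partial_z\psi=\operatorname{diag}(\lambda^b),\qquad\text{so}\qquad|\partial_{z^b}\psi|\le2\lambda^b.\tag{9}$$
Thus $\Psi$ is a proper local diffeomorphism of $\mathbb R^n$, and hence a diffeomorphism. Define
$$F_l'=\Psi_*\tilde E_l=\partial_{y_l}+a_l'\cdot\partial_z,\qquad g_l:=a_l'\circ\Psi=\tilde E_l\psi .$$

**Step 2: the bracket.** We have
$$B_{ll'}(F')\circ\Psi=\Big(0,\ \sum_b\tilde\kappa_{ll'}^b\,\partial_{z^b}\psi\Big).$$
If $\tilde\kappa^b(p)\ne0$, then (6) forces every contributing $\xi_\nu^b(p)$ to vanish, so $\lambda^b(p)=\mu$. By (5) and (9), $\|B(F')\|=O(\mu)$.

**Step 3: the distance.** In both alternatives of (6), equation (4) gives
$$\tilde E_ls_\nu=-(1-\mu)\big(\tilde a_l-a_l(\nu)\big)=O(r).$$
Let $\bar a=\sum_\nu\rho_\nu\,a(\nu)$. Then $\bar a=a+O(r)$, and $\nabla\bar a=O(1)$ because $\sum_\nu\nabla\rho_\nu=0$. Applying $\tilde E_l$ to (8) yields
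$$g_l=\mu\tilde a_l+(1-\mu)\,\bar a_l(\Psi)+\sum_\nu s_\nu\,\big[\nabla\rho_\nu(\Psi)\cdot(\mathbf e_l,g_l)\big],\tag{10}$$
where $\mathbf e_l$ is a standard basis vector. Hence $(I-A)g_l=a_l+O(r)$, and so $\|F'-F\|=O(r)$.

**Step 4: the Lipschitz constant.** Differentiate (10) along a vector field $V$. Since $|s_\nu|\,|\nabla^2\rho_\nu|=O(\Lambda)$,
$$(I-A)\,Vg_l=\mu\,V\tilde a_l+\sum_\nu(Vs_\nu)\,\big[\nabla\rho_\nu(\Psi)\cdot(\mathbf e_l,g_l)\big]+O(\Lambda|V\Psi|).$$
For $V=\tilde E_{l'}$ the right side is $O(\Lambda)$. This says that $F'_{l'}a'=O(\Lambda)$.

For $V=\partial_{z^b}$, the first term is $O(\mu/r)$ by (5), and the last is $O(\Lambda\lambda^b)$ by (9). In the middle term, $Vs_\nu=(\xi_\nu^b-1+\mu)\,\mathbf e_b$. The constant $-1+\mu$ drops out because $\sum_\nu\nabla\rho_\nu=0$. By Lemma B.2,
$$\sum_\nu\xi_\nu^b\,|\nabla\rho_\nu(\Psi)|\le O(\Lambda/r)\sum_\nu\xi_\nu^b\big(\rho_\nu(\Psi)+\mu\big)=O(\Lambda\lambda^b/r).$$
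So $\partial_{z^b}g_l=O(\Lambda\lambda^b/r)$. Using (9),
$$(\partial_za_l')\circ\Psi=\partial_zg_l\,\operatorname{diag}(1/\lambda^b)\,(I-A)=O(\Lambda/r).$$
Since $\partial_{y_l}=F_l'-a_l'\cdot\partial_z$, every first derivative of $a'$ is $O(\Lambda/r)$.

We have found $C_2$ such that, for all $r\le r_0$ and $\Lambda\ge1$,
$$\|F'-F\|\le C_2r,\qquad\operatorname{Lip}(F')\le C_2\Lambda/r,\qquad\|B(F')\|\le C_2e^{-\Lambda}.$$
If $\varepsilon L\ge C_2^2$, take $r=\varepsilon/C_2$ and $\Lambda=\varepsilon L/C_2^2$. Otherwise take $F'=F$ and enlarge $C$. This proves part 1.

**Step 5: the lower bound.** Choose $p,i,j$ with $|B_{ij}(F)(p)|=4\gamma>0$. By Taylor expansion there is $t_0\in(0,1]$ such that the flows of $F$ satisfy
$$|S_i^tS_j^tp-S_j^tS_i^tp|\ge2\gamma t^2\qquad(0\le t\le t_0).$$
Let $\|F'-F\|\le\varepsilon$. The fields $F'$ are bounded, hence complete. By Gronwall's inequality, replacing $F$ by $F'$ moves each of the two compositions by at most $C_3\varepsilon t$, where $C_3$ depends only on $\operatorname{Lip}(F)$.

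Take $t=2C_3\varepsilon/\gamma$, which is at most $t_0$ when $\varepsilon_0$ is small. The flows of $F'$ then fail to commute by at least $\gamma t^2$. With $\varepsilon=\varepsilon_0$ this proves part 3. If $F'$ has contraction rate at most $L$, then (1) gives
$$\|B(F')\|\ge\gamma e^{-2Lt}=\gamma e^{-4C_3\varepsilon L/\gamma},$$
which is part 2. ∎

### C.6 Proof of Corollary 3.6

We may assume that $B(F)\not\equiv0$. Apply part 1 of Theorem 3.5 with $L=\varepsilon^{-1}\log(1/\varepsilon)$. The bracket is at most $C\varepsilon^{c}$. By interpolation, the $\beta$-Hölder seminorm of $F'-F$ is at most
$$(2\varepsilon)^{1-\beta}(2L)^\beta=2\,\varepsilon^{1-2\beta}\log^\beta(1/\varepsilon),$$
which tends to zero when $\beta<1/2$.

If $\beta>1/2$, convergence in $C^{0,\beta}$ implies convergence in $H^{1/2}_{\mathrm{loc}}$. For a test function $\varphi$, the form $(u,v)\mapsto\int\varphi\,u\,\partial_lv$ is continuous on $H^{1/2}_{\mathrm{loc}}\times H^{1/2}_{\mathrm{loc}}$, by the duality between $H^{1/2}$ and $H^{-1/2}$. Thus $B(F^k)\to B(F)$ as distributions, and $\|B(F^k)\|\to0$ would force $B(F)=0$. ∎
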